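# A Uniform Error Bound for Monte-Carlo Maximum Entropy Densities with Power Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Monte-Carlo method of Kim and Lee (2008) approximates a maximum entropy distribution by reweighting a random sample, and is known to be consistent for a fixed problem. This paper proves a finite-sample bound when the first $m$ power moments are prescribed and the $n$ draws are uniform on a bounded interval. The bound holds at every interior point of the moment space, and it depends on the target moments and the interval only through the Tukey depth $\alpha$ of the target. The Kolmogorov error is sub-Gaussian at the scale $(n\alpha)^{-1/2}$, up to a factor polynomial in $m$. For bounded $m$ and arbitrarily varying targets and intervals, the method is therefore consistent if and only if $n\alpha\to\infty$. This is also exactly when the sample problem is feasible with probability tending to one. The bound extends to sampling densities on a bounded interval whose logarithm has bounded variation, with a constant depending on that variation.

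## 1 Introduction

Among the distributions with given moments, the maximum entropy (maxent) distribution is the least informative one in the sense of Shannon. It seldom has a closed form. Kim and Lee (2008) compute it by drawing $n$ points from a distribution $Q$, usually $U(-M,M)$, and choosing the weights of largest entropy that reproduce the moments. Their main theorem (Theorem 4) says that the weighted distribution function $\hat P_n$ converges uniformly, in probability, to the distribution function $P$ of the population solution. They recommend the method for many moments, for moments near the boundary of the admissible region, and for large $M$. Since the theorem keeps the problem fixed, it does not say how many draws these cases require.

More is known for a fixed problem. Haberman (1984) proved consistency and asymptotic normality; see also Sheehy (1988). Tanaka and Toda (2015) estimated the error when deterministic quadrature nodes are used. King-Roskamp et al. (2026) obtained a finite-sample $n^{-1/2}$ rate for a penalized version, with a constant exponential in the size of the Lagrange multiplier. When the multiplier is given instead of fitted, the method is importance sampling. For that case there are sample size thresholds (Chatterjee and Diaconis, 2018; Iyer et al., 2025) and uniform deviation bounds (Pournaderi, 2026, for example).

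A fitted multiplier raises a different difficulty. Near the boundary of the moment space the multiplier diverges and the Hessian degenerates. A peak of $P$ too narrow to contain any draw can carry a large part of a moment, and the sample problem may have no solution. The closest result on this point is due to Hayakawa, Lyons and Oberhauser (2023). For arbitrary $Q$ and $m$ arbitrary moment functions, they show that the number of draws needed for feasibility with probability $1/2$ lies between $1/(2\alpha)$ and $(3m+1)/\alpha$. Here $\alpha$ is the halfspace depth of the target (Tukey, 1975). Their result does not address the accuracy of the solution.

In this paper, we show that for power moments the depth also governs accuracy. Suppose that $Q$ has a density $q$ on a compact interval and that $\log q$ has total variation $\log K<\infty$. Uniform draws have $K=1$. Let $\mathcal E_n=\sup_t|\hat P_n(t)-P(t)|$, with $\mathcal E_n=1$ when the sample problem is infeasible. We prove that, for all $n$ and $m$, every target with $\alpha>0$ and every $0<\epsilon<1$,

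$$
e^{-2n\alpha}\ \le\ \Pr(\mathcal E_n>\epsilon)\ \le\ 2\exp\Big\{-\frac{n\alpha\epsilon^2}{(2mK)^A}\Big\}, \tag{1}
$$

where $A$ is an absolute constant. The lower bound is elementary. The upper bound is a Dvoretzky-Kiefer-Wolfowitz type inequality with effective sample size $n\alpha$. It involves no multiplier, no eigenvalue and no logarithmic factor. To our knowledge, no earlier result gives accuracy down to the feasibility threshold over the whole moment space.

Section 2 introduces the depth. Section 3 proves (1). Section 4 derives necessary and sufficient conditions for consistency and an error bound that can be read from the sample, and examines sharpness.

## 2 Depth and Cross-Entropy Minimization

Let $X_1,\dots,X_n$ be i.i.d. with law $Q$ on $\mathbb R$, and let $Q_n$ be their empirical measure. We write $Q(g)=\int g\,dQ$. Given a measurable $c:\mathbb R\to\mathbb R^m$ and $d\in\mathbb R^m$, the sample problem is

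$$
\min\sum_{i=1}^n p_i\log(np_i)\quad\text{s.t.}\quad p_i\ge0,\quad \sum_i p_i=1,\quad \sum_i p_i\,c(X_i)=d. \tag{2}
$$

Its solution defines $\hat P_n=\sum_i p_i\delta_{X_i}$. We use the same symbol for a measure and its distribution function. Put

$$
\Phi(\lambda)=Q\big(e^{\lambda'(c-d)}\big),\qquad \Phi_n(\lambda)=Q_n\big(e^{\lambda'(c-d)}\big).
$$

If $\hat\lambda$ minimizes $\Phi_n$, then the weights $p_i\propto e^{\hat\lambda'c(X_i)}$ solve (2). If $\lambda^*$ minimizes $\Phi$, we define $P$ by $dP\propto e^{\lambda^{*\prime}c}\,dQ$. When $\Phi$ is finite near $\lambda^*$, this $P$ satisfies the moment conditions and has the least cross-entropy to $Q$ among the laws that do (Csiszár, 1975).

For comparison, we first record the qualitative statement for a fixed problem. Its proof is a routine convexity argument, and we claim no novelty for it. Its hypothesis holds whenever $\Phi$ has a unique minimizer, as Kim and Lee assume.

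**Proposition 1.** *If $Q(\lambda'(c-d)>0)>0$ for every $\lambda\ne0$, then $\Phi$ has a minimizer and $\mathcal E_n\to0$ almost surely.*

**Proof.** Let $\Phi^k$ and $\Phi_n^k$ be the integrals restricted to $\{|c|\le k\}$. The sets of unit vectors $\lambda$ with $Q(\lambda'(c-d)>0,\ |c|\le k)>0$ are open and increase to the sphere. Hence for large $k$ the finite convex function $\Phi^k$ tends to infinity along every ray, and so is coercive. Since $\Phi^k\uparrow\Phi$, the nested compact sublevel sets show that $\Phi$ has a minimizer $\lambda^*$ and that $\min\Phi^k\uparrow\Phi(\lambda^*)$.

By the strong law and convexity, almost surely $\Phi_n^k\to\Phi^k$ locally uniformly, $\Phi^k_n$ is eventually coercive, and the minima converge. As $\Phi_n\ge\Phi_n^k$, problem (2) is eventually feasible and $\Phi_n(\lambda^*)/\min\Phi_n\to1$. The logarithm of this ratio is the cross-entropy of $\hat P_n$ to the probability measure proportional to $e^{\lambda^{*\prime}c}\,dQ_n$. The distribution function of that measure converges uniformly to $P$ by the Glivenko-Cantelli argument. Pinsker's inequality completes the proof. $\square$

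From now on we work under the following assumption.

**Assumption.** The moment functions are $c_j(x)=x^j$, $j=1,\dots,m$. The law $Q$ has a positive density $q$ on a compact interval, and $\log q$ has total variation $\log K<\infty$ there.

Let $V$ be the space of real polynomials of degree at most $m$. We identify $d$ with the linear functional $L$ on $V$ given by $L(1)=1$ and $L(x^j)=d_j$. Its *depth* is

$$
\alpha=\inf\{Q(g\ge0):\ g\in V,\ L(g)=0\}\le\tfrac12 .
$$

The depth is positive exactly when $d$ is interior to the set of moment vectors of laws on the interval. In that case $P$ exists, and $p=dP/dQ$ satisfies

$$
p=e^f,\quad f\in V,\qquad Q(pg)=L(g)\quad\text{for all } g\in V.
$$

We call $p$ the solution for $L$. We will use the depth through the following rule for $g_1,g_2\in V$:

$$
Q(g_1>g_2)<\alpha\quad\Longrightarrow\quad L(g_1)\le L(g_2). \tag{3}
$$

Indeed, if $g=g_1-g_2$ had $L(g)>0$, then $\{g>0\}$ would contain $\{g-L(g)\ge0\}$, which has measure at least $\alpha$.

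An affine change of variable leaves $V$, $K$, $\alpha$ and $\mathcal E_n$ unchanged. In the next section we therefore take the interval to be $[0,1]$. Then $\sup q/\inf q\le K$ and $1/K\le q\le K$.

## 3 The Error Bound for the Monte-Carlo Method

The plan is to construct feasible weights close to the importance weights $p(X_i)/n$. The optimal weights must then be close to them as well. To deal with narrow peaks, we deconvolve the target moments, solve the deconvolved problem, and smooth its solution. The smoothed density has the original moments and is a mixture over intervals long enough to be sampled well. Propositions 2 and 3 control the entropy that this costs.

We write $a\lesssim b$ if $a\le(2mK)^Cb$ for an absolute constant $C$. We use two classical inequalities for $g\in V$ (see Borwein and Erdélyi, 1995):

* Markov's inequality: $\sup_I|g'|\le m^2\operatorname{osc}_I(g)/|I|$ on an interval $I$, where $\operatorname{osc}=\max-\min$.
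* Bernstein's inequality: $\max|g'|\le(m/\eta)\max|g|$ on a complex disc of radius $\eta$.

The first proposition rests on the exponential representation of analytic maps between half-planes (Aronszajn and Donoghue, 1956). The reflection of zeros in its proof is a familiar device in measure estimates for logarithmic derivatives.

**Proposition 2.** *Let $f\in V$ be nonconstant with $Q(e^f)=1$. Let $x_1<\dots<x_k$ be its local maxima on $[0,1]$, endpoints allowed. Then $k\le m$, and there are $\theta_j>0$ with sum one and $G\in V$, nonnegative on $[0,1]$ and zero at each $x_j$, such that*

$$
f'(x)=-G(x)\sum_{j=1}^k\frac{\theta_j}{x-x_j},\qquad Q(Ge^f)\lesssim1 .
$$

**Proof.** Between $x_i$ and $x_{i+1}$ there is exactly one local minimum $y_i$. It is a zero of $f'$, so $k\le m$. By interlacing,

$$
S(z)=\frac{\prod_{i<k}(z-y_i)}{\prod_{j\le k}(z-x_j)}=\sum_j\frac{\theta_j}{z-x_j}
$$

with $\theta_j>0$ and $\sum\theta_j=1$. The function $G=-f'/S$ is a polynomial of the same degree as $f$, and it vanishes at each $x_j$. It is nonnegative on $[0,1]$ because $f'$ and $S$ have opposite signs there.

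Write $dP=e^f dQ$. Consider an interval $I\subset[0,1]$ with $\operatorname{osc}_If\le2$, such that either $\operatorname{osc}_If\ge1$ or $I=[0,1]$. The first three steps show that

$$
\max_I G\lesssim b^4,\qquad b=2+\log K+\log\frac1{P(I)}. \tag{4}
$$

*Step 1: an identity.* Let $I$ have midpoint $x_0$ and length $r$. Put $\zeta=x_0+ir$ and

$$
\nu(dt)=\frac{|t-x_0|}{|t-\zeta|^{2}}\,dt\quad\text{on }\mathbb R.
$$

Let $F$ be a convex combination of finitely many functions $1/(z-z_j)$ with $\operatorname{Im}z_j\le0$. Then

$$
\log\frac1{r|F(\zeta)|}=\frac1\pi\int\big|\arg\big((t-x_0)F(t)\big)\big|\,\nu(dt), \tag{5}
$$

where $|\arg|\in[0,\pi]$. To see this, note that $F$ maps the upper half-plane into the lower one. Hence the principal logarithm $\chi(z)=\log((z-x_0)F(z))$ is analytic in the upper half-plane. It is $O(1/|z|)$ at infinity and has finitely many logarithmic singularities on $\mathbb R$. Cauchy's formula gives

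$$
\chi(\zeta)=\frac1\pi\int\frac{\operatorname{Im}\chi(t)}{t-\zeta}\,dt.
$$

Now $\operatorname{Im}\chi(t)\le0$ for $t>x_0$ and $\operatorname{Im}\chi(t)\ge0$ for $t<x_0$. Taking real parts gives (5).

*Step 2: a bound for $\rho=1/S$ at $\zeta$.* By (5) with $F=S$,

$$
|\rho(\zeta)|=re^{\nu(E)},\qquad E=\{t:(t-x_0)S(t)<0\}.
$$

Up to a finite set, $E=\{t\in[0,1]:(t-x_0)f'(t)>0\}$. If $I=[0,1]$, then $\nu(E)\le1/2$.

Otherwise let $g=f+\log r$. Since $Q(e^f)=1$, the set $\{g\ge0\}\cap[0,1]$ has length at most $Kr$. Splitting it at $|t-x_0|=Kr$ shows that its $\nu$-measure is at most $\log(1+K^2)+1$. The rest of $E$ lies, up to a finite set, in

$$
E'=\{t:(t-x_0)g'(t)/g(t)<0\}.
$$

List the zeros of $g$ with multiplicity, replace those in the upper half-plane by their conjugates, and call the resulting points $z_j$. Let $F$ be the average of the functions $1/(z-z_j)$. On the real line $\operatorname{Re}F=g'/(g\deg g)$. The integrand in (5) is therefore at least $\pi/2$ on $E'$, and

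$$
e^{\nu(E')}\le(r|F(\zeta)|)^{-2}.
$$

Some $t_0\in I$ has $|g'(t_0)|\ge1/r$. Also $|g(t_0)|\le b$, because $re^{f(t_0)}$ and $P(I)$ differ by a factor of at most $e^2K$. Since $|g'/g|(t_0)\le m/\min_j|t_0-z_j|$, some $z_j$ lies within $mbr$ of $t_0$. Consequently

$$
|F(\zeta)|\ge|\operatorname{Im}F(\zeta)|\ge\frac{r}{m|\zeta-z_j|^2}\ge\frac1{mr(2+mb)^2}.
$$

In both cases we obtain $|\rho(\zeta)|\lesssim rb^4$.

*Step 3: proof of (4).* Partial fractions give

$$
\rho(z)=z-\beta-\sum_i\frac{\gamma_i}{z-y_i},\qquad \beta\in\mathbb R,\quad \gamma_i=-1/S'(y_i)>0.
$$

Hence

$$
\operatorname{Im}\rho(\zeta)=r\Big(1+\sum_i\frac{\gamma_i}{|\zeta-y_i|^2}\Big),\qquad
\rho(t)-\rho(\zeta)=(t-\zeta)\Big(1+\sum_i\frac{\gamma_i}{(t-y_i)(\zeta-y_i)}\Big).
$$

By Markov's inequality, $G\ge\frac12\max_IG$ on a subinterval of $I$ of length $r/(2m^2)$. That subinterval contains a point $t$ at distance at least $r/(4m^3)$ from every $y_i$. For this point, $|t-\zeta|\le2r$ and $|\zeta-y_i|\le(1+8m^3)|t-y_i|$. The two formulas then give $|\rho(t)|\lesssim|\rho(\zeta)|$. Markov's inequality also gives $|f'(t)|\le2m^2/r$. Thus $\max_IG\le2|f'(t)\rho(t)|\lesssim b^4$.

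*Step 4: summation.* If $\operatorname{osc}_{[0,1]}f\le2$, apply (4) to $[0,1]$. Otherwise cut $[0,1]$ from the left into intervals on which $f$ has oscillation one, and attach the remainder to the last of them. At most $m-1$ of these intervals have a zero of $f'$ in their interior. The others form at most $m$ runs of consecutive intervals, with $f$ monotone on each run.

Label a run $I_1,I_2,\dots$, starting where $f$ is largest. Markov's inequality on $I_1\cup\dots\cup I_\ell$ gives

$$
1\le\operatorname{osc}_{I_1}f\le2\ell m^2|I_1|/|I_\ell|.
$$

For $\ell\ge2$ we also have $\max_{I_\ell}f\le\min_{I_1}f-(\ell-2)$. Therefore $P(I_\ell)\lesssim\ell e^{-\ell}$. By (4), $\int_IG\,dP\lesssim P(I)^{1/2}$ for every interval of the partition. Summing gives $P(G)\lesssim1$. $\square$

For $0<h<1$, define a smoothing operator on $V$ by

$$
Tg(x)=\int_0^1g\big((1-h)x+hs\big)\,ds .
$$

It fixes constants. It is invertible, being triangular with diagonal entries $(1-h)^j$.

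**Proposition 3.** *Let $L$ have depth $\alpha>0$ and solution $p=e^f$, and let $0<h\le\alpha/(160Km^3)$. Then:*

1. *$\sup p+\int_0^1|p'|\,dx\lesssim1/\alpha$.*
2. *$|L(Tf-f)|\lesssim h/\alpha$.*
3. *$L\circ T^{-1}$ has depth at least $\alpha/2$.*

**Proof.** Put $\delta=\alpha/(8mK)$, so that $h\le\delta/(20m^2)$. For nonzero $g\in V$, call $x\in[0,1]$ *regular for $g$* if its distance to every complex zero of $g$ is at least $\delta$. The other points have $Q$-measure at most $2m\delta K=\alpha/4$. At a regular point, factorization of $g$ gives

$$
|g(z)|\le e|g(x)|\qquad\text{for } |z-x|\le\delta/m. \tag{6}
$$

Parts 1 and 2 are trivial for constant $f$. Otherwise take $G$ from Proposition 2, so that $L(G)\lesssim1$.

For part 1, we show that on $[0,1]$ each function $G/|x-x_j|$ has a majorant in $V$ that is at most $G/\delta$ at the points regular for $G$. If $x_j$ is an endpoint, the function itself is such a polynomial. If $x_j$ is interior, it is at least a double zero of $G$, and we take

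$$
\frac12\Big(\frac G\delta+\frac{\delta G}{(x-x_j)^2}\Big).
$$

By (3), $P(G/|x-x_j|)\le L(G)/\delta$. Averaging with the weights $\theta_j$ gives $\int|p'|\,dx\le KP(|f'|)\lesssim1/\alpha$. The bound on $\sup p$ follows because $\inf p\le1$.

For part 2, let $x$ be regular for $G$. For $|t-x|\le h$, (6) gives $|f'(t)|\le2eG(x)/\delta$. Thus $|Tf(x)-f(x)|\le2ehG(x)/\delta$. Now apply (3) to $\pm(Tf-f)$.

For part 3, let $x$ be regular for $g$. Give $V$ the maximum norm on the disc $|z-x|\le\delta/m$. On this disc $T$ averages over displacements of size at most $2h$. Taylor's formula and Bernstein's inequality give

$$
\|T-\mathrm{Id}\|\le e^{2hm^2/\delta}-1\le\tfrac19,\qquad\text{so}\qquad\|T^{-1}-\mathrm{Id}\|\le\tfrac18 .
$$

By (6), $T^{-1}g(x)$ has the same sign as $g(x)$. If $L(T^{-1}g)=0$, it follows that

$$
Q(g\ge0)\ge Q(T^{-1}g\ge0)-\alpha/4\ge3\alpha/4.\qquad\square
$$

We can now remove the narrow peaks without changing the moments. For $a\ge0$ and $b>0$, write

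$$
D(a,b)=a\log(a/b)-a+b\ge0.
$$

**Proposition 4.** *Let $L$ have depth $\alpha>0$ and solution $p=e^f$, and let $0<h\le\alpha/(320Km^3)$. There is a function*

$$
\mu(x)=\omega(x)\int1_J(x)\,\pi(dJ),
$$

*where $\pi$ is a finite measure on the closed subintervals of $[0,1]$ and both $\omega$ and $\omega q$ take values in $[1/K,K]$, with the following properties.*

1. *$Q(\mu g)=L(g)$ for all $g\in V$.*
2. *The total mass of $\pi$ is $\lesssim1/\alpha$. There are at most $m$ points $x_j$ such that $\pi$-almost every $J$ has length at least $h$ and distance at most $4h$ from one of them.*
3. *The function $\psi=D(\mu,p)$ satisfies $Q(\psi)\lesssim h/\alpha$ and $\sup\psi\lesssim1/\alpha$.*

**Proof.** The functional $L^\flat=L\circ T^{-1}$ has depth at least $\alpha/2$. Let $p^\flat=e^{f^\flat}$ be its solution. Proposition 3 applies to $L^\flat$ with the same $h$.

Let $X$ have law $p^\flat dQ$, let $U\sim U(0,1)$ be independent of it, and put $Y=(1-h)X+hU$. With $J_x=[(1-h)x,(1-h)x+h]$, define

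$$
\mu_0(y)=\frac1h\int_0^11_{J_x}(y)\,p^\flat(x)\,dx .
$$

The Lebesgue density of $Y$ is $\bar q\mu_0$, where $\bar q(y)$ is an average of values of $q$. Set $\omega=\bar q/q$ and $\mu=\omega\mu_0$, taking $\omega=1$ where $\mu_0=0$. The bounds on $\omega$ and $\omega q$ hold, and $Y$ has law $\mu\,dQ$. Part 1 follows from $Eg(Y)=L^\flat(Tg)=L(g)$.

For part 2, write $p^\flat=\int_0^\infty1\{p^\flat\ge s\}\,ds$ and split the level sets into components. This represents $p^\flat$ as a mixture of indicators of intervals $I$, with total mass at most $\sup p^\flat+\int|(p^\flat)'|\,dx\lesssim1/\alpha$. Each $I$ contains a local maximum $x_j$ of $f^\flat$. If $f^\flat$ is constant, take $x_1=0$. The contribution of $I$ to $\mu_0$ is $h^{-1}\int_I1_{J_x}\,dx$, and there are two cases.

* If $|I|\le4h$, this is a mixture of mass at most 4 of the intervals $J_x$. Each has length $h$ and contains the point $x\in I$.
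* If $|I|>4h$, it is a trapezoid of height $1/(1-h)\le2$. Its top has length $(1-h)|I|-h\ge h$, and every point of $I$ is within $h$ of the top. We decompose the trapezoid into its level intervals.

Together these decompositions define $\pi$ and prove part 2.

For part 3, let $W$ denote differential entropy. Adding an independent variable does not decrease entropy, so $W(Y)\ge W(X)+\log(1-h)$. Since $|Y-X|\le h$, the difference $|\log q(Y)-\log q(X)|$ is at most the variation of $\log q$ on $[X-h,X+h]\cap[0,1]$. Its expectation is therefore at most $K\sup p^\flat\cdot2h\log K\lesssim h/\alpha$. These two estimates give

$$
Q(\mu\log\mu)-L^\flat(f^\flat)\lesssim h/\alpha .
$$

By Gibbs' inequality, $L(f)\ge L(f^\flat)=L^\flat(Tf^\flat)$. Part 2 of Proposition 3 then gives $L^\flat(f^\flat)-L(f)\lesssim h/\alpha$. Adding the two bounds,

$$
Q(\psi)=Q(\mu\log\mu)-L(f)\lesssim h/\alpha .
$$

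It remains to bound $\sup\psi$. We already know that $p,\mu\lesssim1/\alpha$. Fix $x$ with $\mu(x)>0$. Every interval of length at least $h$ that contains $x$ contains $[x-h/2,x]$ or $[x,x+h/2]$. On one of these two intervals, call it $I$, we thus have $\mu\ge b:=\mu(x)/(2K^2)$. Considering the cases $p\ge b$ and $p<b$ gives

$$
b\,|\log b-f|\le p+\mu+\psi\quad\text{on } I.
$$

The integral of the right side over $I$ is $\lesssim h/\alpha$. Markov's inequality implies $\sup_I|g|\le8m^2|I|^{-1}\int_I|g|\,dx$ for $g\in V$. Hence $b|\log b-f(x)|\lesssim1/\alpha$, and so $\psi(x)\lesssim1/\alpha$. $\square$

The only probabilistic tool we need is a standard consequence of the inequality of Bousquet (2002). Pournaderi (2026) uses the same argument for known importance weights.

**Proposition 5.** *Let $0\le\varphi\le B$ and $Q(\varphi)\le b$. Put $\Delta(\varphi)=\sup_J|(Q_n-Q)(\varphi1_J)|$, where the supremum is over intervals. With $c_0=1/400$,*

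$$
\Pr(\Delta(\varphi)>s)\le2\exp\{-c_0ns^2/(Bb)\},\qquad0<s\le b.
$$

**Proof.** Symmetrization and Doob's inequality along the ordered sample give $E\Delta\le8\sqrt{Bb/n}$. For centered functions bounded by $B$ with variances at most $Bb$, Bousquet's inequality states that

$$
\Pr(\Delta\ge E\Delta+t)\le\exp\Big\{-\frac{nt^2}{2Bb+4B\,E\Delta+2Bt/3}\Big\}.
$$

If $s\ge16\sqrt{Bb/n}$, take $t=s/2$. Otherwise the asserted bound exceeds one. $\square$

We now prove the main result. Its second step uses least-squares quadrature weights, as in Migliorati and Nobile (2018) and Glaubitz (2021), separately on each interval of the mixture.

**Theorem 6.** *There is an absolute constant $A$ with the following property. Under the Assumption, for all $m,n\ge1$, every $d$ of depth $\alpha>0$ and every $0<\epsilon<1$,*

$$
e^{-2n\alpha}\le\Pr\big(\text{problem (2) is infeasible}\big)\le\Pr(\mathcal E_n>\epsilon)\le2\exp\Big\{-\frac{n\alpha\epsilon^2}{(2mK)^A}\Big\}.
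$$

*In particular, $E\,\mathcal E_n\lesssim(n\alpha)^{-1/2}$.*

**Proof.** If $L(g)=0$ and $g(X_i)<0$ for all $i$, then (2) is infeasible. Optimizing over $g$ gives the lower bound $(1-\alpha)^n\ge e^{-2n\alpha}$. The middle inequality holds by the definition of $\mathcal E_n$.

For the upper bound, let

$$
1\le\tau\le\frac{n\alpha}{(2mK)^{C_2}},\qquad h=\frac{(2mK)^{C_1}\tau}{n}.
$$

The absolute constants are chosen large, first $C_1$ and then $C_2$. In particular Proposition 4 applies. Take the nonrandom objects $\mu,\omega,\pi,x_j,\psi$ from it.

*Step 1: a good event.* For $\ell\ge0$, put

$$
h_\ell=2^\ell h,\qquad I_{j\ell}=[x_j-6h_\ell,\,x_j+6h_\ell]\cap[0,1],\qquad \Delta_{j\ell}=\Delta(\omega1_{I_{j\ell}}).
$$

Let $\kappa=K(2m+1)(m+1)^2$, and let $\Omega_{j\ell}$ be the event $\Delta_{j\ell}\le h_\ell/(2\kappa)$. Proposition 5, with $B=K$ and $b=12Kh_\ell$, gives

$$
\sum_{j,\ell}\Pr(\Omega_{j\ell}^c)\le2m\sum_{\ell\ge0}\exp\Big\{-\frac{c_02^\ell nh}{48K^2\kappa^2}\Big\}\le e^{-\tau}
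$$

when $C_1$ is large. The same proposition shows that

$$
Z_{j\ell}=\frac{c_0n\Delta_{j\ell}^2}{12K^2h_\ell}\,1_{\Omega_{j\ell}}
$$

satisfies $\Pr(Z_{j\ell}>t)\le2e^{-t}$ for all $t>0$. Hence $Ee^{Z_{j\ell}/2}\le3$.

To each interval $J$ of the mixture, assign the index $\ell$ with $h_\ell\le|J|<2h_\ell$ and the least $j$ with $J\subset I_{j\ell}$. Write $\Delta_J$ and $Z_J$ for the corresponding variables. By Jensen's inequality, the average $\bar Z$ of $Z_J$ under the normalized measure $\pi$ satisfies $Ee^{\bar Z/2}\le3$. So $\bar Z\le2\tau$ except with probability $3e^{-\tau}$. Outside an event of probability $4e^{-\tau}$, we therefore have

$$
\Delta_J\le\frac{|J|}{2\kappa}\ \text{ for $\pi$-almost all } J,\qquad\int\frac{\Delta_J^2}{|J|}\,\pi(dJ)\lesssim\frac\tau{n\alpha}. \tag{7}
$$

Next let $B\lesssim1/\alpha$ bound both $\psi$ and $p$. Apply Proposition 5 to $\psi$ with $s=b=\max\{Q(\psi),B\tau/(c_0n)\}$. Apply it to $p$ with $b=1$ and $s=\sqrt{B\tau/(c_0n)}$, which is at most one when $C_2$ is large. Outside a further event of probability $4e^{-\tau}$,

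$$
Q_n(\psi)\lesssim\frac\tau{n\alpha},\qquad\Delta(p)\lesssim\sqrt{\frac\tau{n\alpha}},\qquad Q_n(p)\le2. \tag{8}
$$

Assume (7) and (8) from here on.

*Step 2: exact weights on one interval.* Put $dR=\omega\,dQ$ and $dR_n=\omega\,dQ_n$. For any polynomial $g$, integration by parts gives

$$
|(R_n-R)(g1_J)|\le\Delta_J\Big(\sup_J|g|+\int_J|g'|\,dx\Big).
$$

If $g$ is an element of $V$, or the square of one, then counting monotone pieces bounds the right side by $(2m+1)\Delta_J\sup_J|g|$. Expansion in Legendre polynomials gives, for $g\in V$,

$$
\sup_Jg^2\le\frac{(m+1)^2}{|J|}\int_Jg^2\,dx\le\frac{K(m+1)^2}{|J|}\,R(g^21_J).
$$

With (7), these bounds imply $R_n(g^21_J)\ge\frac12R(g^21_J)$ for all $g\in V$. Hence there is a unique $u_J\in V$, depending measurably on $J$, such that

$$
R_n(u_Jg1_J)=(R-R_n)(g1_J)\qquad\text{for all } g\in V. \tag{9}
$$

Take $g=u_J$ and write $s=\sup_J|u_J|$. Then

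$$
\frac{|J|s^2}{2K(m+1)^2}\le R_n(u_J^21_J)\le(2m+1)\Delta_Js .
$$

It follows that $s\le2\kappa\Delta_J/|J|\le1$ and that $R_n(u_J^21_J)\lesssim\Delta_J^2/|J|$.

*Step 3: feasible weights.* Define $u$ by

$$
\mu u=\omega\int u_J1_J\,\pi(dJ),
$$

with $u=0$ where $\mu=0$. Then $|u|\le1$, so $v=\mu(1+u)$ is nonnegative. By (9),

$$
Q_n(vg)=\int R(g1_J)\,\pi(dJ)=Q(\mu g)=L(g)\qquad\text{for all } g\in V.
$$

Thus the weights $v(X_i)/n$ are feasible for (2). By Jensen's inequality and (7),

$$
Q_n(\mu u^2)\le\int R_n(u_J^21_J)\,\pi(dJ)\lesssim\frac{\tau}{n\alpha}.
$$

We have the identity

$$
D(v,p)=D(v,\mu)+\psi+\mu u\log(\mu/p),
$$

where the terms other than $\psi$ on the right are read as zero if $\mu=0$. The first term is at most $\mu u^2$. Where $\mu>e^2p$, the last term is at most $2\psi$. Elsewhere it is at most $\mu u^2+\mu\log^2(\mu/p)$, and $\mu\log^2(\mu/p)\lesssim\psi$ because $t\log^2t/D(t,1)$ is bounded on $(0,e^2]$. Together with (8), this gives

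$$
Q_n(D(v,p))\lesssim\frac{\tau}{n\alpha}.
$$

*Step 4: the optimal weights.* Since $\log p=f\in V$, all feasible weights $(w_i)$ satisfy

$$
\frac1n\sum_iD\big(nw_i,p(X_i)\big)=\sum_iw_i\log(nw_i)-L(f)-1+Q_n(p).
$$

So the solution $(p_i)$ of (2) also minimizes the left side, and by Step 3 the minimum is $\lesssim\tau/(n\alpha)$. Now use $D(a,b)\ge(\sqrt a-\sqrt b)^2$, the Cauchy-Schwarz inequality and (8):

$$
\mathcal E_n\le\sum_i\Big|p_i-\frac{p(X_i)}n\Big|+\Delta(p)\lesssim\sqrt{\frac\tau{n\alpha}} .
$$

We have shown that, with $\Gamma=(2mK)^C$ for an absolute constant $C$,

$$
\Pr\Big(\mathcal E_n>\sqrt{\Gamma\tau/(n\alpha)}\Big)\le8e^{-\tau}\qquad\text{for } 1\le\tau\le n\alpha/\Gamma .
$$

For $\tau<1$ the bound is trivial. Take $\tau=n\alpha\epsilon^2/\Gamma$ and use $\min(1,8e^{-\tau})\le2e^{-\tau/3}$. This proves the tail bound, and integrating it bounds the expectation. $\square$

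## 4 The Performance of the Method and Examples

The two sides of Theorem 6 determine exactly when the method works with a bounded number of moments.

**Corollary 7.** *Let the interval, $q$, $m$ and $d$ depend on $n$. Suppose that the Assumption holds, that $m$ and $K$ are bounded, and that the depths $\alpha_n$ are positive. Then the following are equivalent:*

1. *$\mathcal E_n\to0$ in probability.*
2. *Problem (2) is feasible with probability tending to one.*
3. *$n\alpha_n\to\infty$.*

*If $m$ and $K$ are allowed to grow, then $n\alpha_n/(m_nK_n)^A\to\infty$ is sufficient for statement 1.*

**Proof.** Statement 1 implies 2 by definition. The lower bound of Theorem 6 shows that 2 implies 3. The upper bound gives the remaining assertions. $\square$

The depth need not be known in advance. Let $N$ be the smallest number of draws whose deletion makes (2) infeasible. If the sample contains $k$ disjoint batches on each of which (2) is feasible, then $N\ge k$. This can be checked by linear programming.

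**Corollary 8.** *Under the hypotheses of Theorem 6, for every $\tau>0$,*

$$
\Pr\big(N\mathcal E_n^2>5(2mK)^A\tau\big)\le3e^{-\tau}.
$$

**Proof.** Choose $g$ with $L(g)=0$ and $Q(g\ge0)\le2\alpha$. Then $N$ is at most the number $N'$ of draws in $\{g\ge0\}$, and $Ee^{N'}\le e^{4n\alpha}$. Thus $N\le4n\alpha+\tau$ except with probability $e^{-\tau}$. By Theorem 6, $\mathcal E_n^2\le\min\{1,(2mK)^A\tau/(n\alpha)\}$ except with probability $2e^{-\tau}$. Multiplying the two bounds gives the claim. $\square$

Proposition 5 of Kim and Lee approximates a maxent density on the real line by letting $n$ and $M$ grow, without relating the two. For power moments we can give the exact relation. Let $P_M$ be the population solution for $Q=U(-M,M)$.

**Corollary 9.** *Let $m\ge2$, and let $d$ consist of the first $m$ moments of some density on $\mathbb R$. Draw from $U(-M,M)$.*

1. *For all large $M$ and all $n$, the error relative to $P_M$ satisfies $E\,\mathcal E_n\le C(d)\sqrt{M/n}$.*
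2. *As $M\to\infty$, $P_M$ converges in total variation to a law $P^*$. This is the maxent law on $\mathbb R$ whenever one exists.*
3. *Let $M_n\to\infty$, and count infeasibility as an error of one. Then $\sup_t|\hat P_n(t)-P^*(t)|\to0$ in probability if and only if $n/M_n\to\infty$.*

**Proof.** Let $\alpha_M$ be the depth. The quantity $2M\alpha_M$ is nondecreasing in $M$. Testing with $g=d_2-x^2$ shows that it is at most $2\sqrt{d_2}$.

For each unit vector $\lambda$, the polynomial $\lambda'(c-d)$ is positive somewhere on $\mathbb R$. The length of $\{\lambda'(c-d)>0\}\cap[-M,M]$ is lower semicontinuous in $\lambda$. By compactness of the sphere, $\alpha_M>0$ for large $M$. Thus $\alpha_M$ is of exact order $1/M$, and Theorem 6 gives part 1.

Put $\Psi_M(\lambda)=\int_{-M}^Me^{\lambda'(c-d)}dx$. These functions are coercive for large $M$. They increase to $\Psi_\infty$, which is finite somewhere because $m\ge2$. As in Proposition 1, $\Psi_\infty$ has a minimizer $\lambda^*$ and $\min\Psi_M\uparrow\Psi_\infty(\lambda^*)$.

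Let $P^*$ have Lebesgue density proportional to $e^{\lambda^{*\prime}c}$. A law with moments $d$ and entropy $W$ has cross-entropy $\log\Psi_\infty(\lambda^*)-W$ to $P^*$. The entropy of $P_M$ is $\log\min\Psi_M$, so Pinsker's inequality gives $P_M\to P^*$. It also follows that the supremum of the entropy is $\log\Psi_\infty(\lambda^*)$, and that a law attaining it must equal $P^*$. This proves part 2. Part 3 now follows from Corollary 7. $\square$

**Example 1 (no maxent density).** Kim and Lee report a numerical solution for $d=(0,1,0,12)$ with $M=8$. On the real line this target has no maxent density (see Junk, 2000, for this phenomenon), but Corollary 9 still applies. Finiteness of $\Psi_\infty(\lambda)$ requires $\lambda_4\le0$. If $W_0$ is the entropy of the standard normal law, Jensen's inequality under that law gives

$$
\log\Psi_\infty(\lambda)\ge W_0-9\lambda_4\ge W_0,
$$

with equality at $\lambda=(0,-\frac12,0,0)$. So when $M\to\infty$ and $n/M\to\infty$, the output converges to the standard normal law, although every output has fourth moment 12.

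**Example 2 (the order $(n\alpha)^{-1/2}$ is attained).** Fix $m$. For $M\ge2$, let $Q=U(0,M)$ and let $P$ have density proportional to $e^{-x}$ on $[0,M]$. The $L^1(P)$ and $L^2(P)$ norms on $V$ are equivalent, uniformly in $M$. Hence every nonzero $g\in V$ with $P(g)=0$ has

$$
P(g>0)\ge\frac{\|g\|_1^2}{4\|g\|_2^2}\ge a_m>0.
$$

Since the density of $P$ is at most 2, this gives $\alpha\ge a_m/(2M)$. Testing with $d_1-x$ gives $\alpha\le1/M$.

For fixed $M$, the usual first-order expansion (Haberman, 1984) shows that $\sqrt n(\hat P_n(1)-P(1))$ is asymptotically normal with variance $Q(p^2(1_{[0,1]}-g_0)^2)$. Here $g_0$ is the $L^2(P)$ projection of $1_{[0,1]}$ on $V$. This variance is at least

$$
M\min_{g\in V}\int_0^2e^{-2x}(1_{[0,1]}-g)^2dx.
$$

Therefore $\liminf_n\sqrt{n\alpha}\,E\,\mathcal E_n$ is bounded below by a positive constant depending only on $m$, along targets with $\alpha\to0$.

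**Example 3 (some condition on $q$ is needed).** Let $m=1$, $\eta=n^{-2}$ and

$$
Q=(1-\eta/3)\,U(0,\eta)+(\eta/3)\,U(0,1).
$$

Let $d$ be the mean of $Q$. Then $P=Q$, $d/\eta\to2/3$ and $\alpha\to1/3$. With probability tending to one, all draws lie in $[0,\eta]$ and (2) is feasible. On that event,

$$
\int_0^1\big(P(\eta t)-\hat P_n(\eta t)\big)\,dt\to\tfrac12-\tfrac13,
$$

so $\mathcal E_n\ge1/6-o(1)$ although $n\alpha\to\infty$. Thus depth alone controls feasibility for every $Q$, but it does not control accuracy for every $Q$.

## 5 Conclusion

For power moments and uniform draws on a bounded interval, the Monte-Carlo maxent method satisfies an exponential error bound with effective sample size $n\alpha$, up to a factor polynomial in the number of moments. The bound covers extreme moment conditions and wide intervals alike. With a bounded number of moments, any sample size that makes the problem feasible with probability tending to one also makes its solution consistent.

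We have not computed the exponent $A$, so the bound gives orders of magnitude and is not a numerical confidence band. The best dependence on $m$ remains open. The proof also relies on the zeros of polynomials in one variable, and it does not cover multivariate moments or general moment functions.
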